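\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\bits{\{-1,1\}}
\def\err{\mathrm{err}}
\def\sign{\mathrm{sign}}
\def\poly{\mathrm{poly}}
\def\sd{\mathrm{sd}}
\def\dt{\mathrm{dt}}
\def\Copy{\mathsf{Copy}}
\def\one{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Evolvability of Sparse Boolean Functions and\\ Threshold Functions in Unknown Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelino and Kanade (2014) asked when functions of few variables can evolve in
Valiant's model. In particular, they asked whether low-weight threshold
functions are evolvable under smooth or log-concave distributions. We answer
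both questions for Boolean functions under Valiant's original performance
measure.

We first classify all concept classes that are closed under renaming variables
and adding irrelevant ones. Such a class is evolvable distribution-independently
if and only if its functions depend on a bounded number of variables. The same
dichotomy holds when the distribution is known up to a factor of $1\pm\eta$, and
for statistical query learning to optimal error with any constant rate of
Massart noise. For the copies of a single function, the exponent of $n$ in the
cost of evolution is polynomially related to decision tree depth.

We then show that all threshold functions are evolvable under unknown,
non-degenerate log-concave distributions of mean zero. For low weights, the
number of generations and the size of the constant-depth circuits used do not
depend on $n$. The cost becomes superpolynomial if the mean is slightly nonzero,
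if log-concavity is replaced by smoothness, or if the target has a second
threshold gate.
\end{abstract}

\section{Introduction}

Natural selection observes how often an organism acts correctly. It does not
observe the situations in which the organism had to act. Valiant's model of
evolvability~\cite{Val09} turns this restriction into a learning problem: a
hypothesis is mutated repeatedly, and mutants survive according to their
agreement with an ideal function on random inputs. Feldman~\cite{Fel08} proved
that the model is equivalent to learning from correlational statistical queries.
If the mutation mechanism may be tailored to the input distribution, then
everything learnable from statistical queries~\cite{Kea98} is evolvable.

The picture is much less complete when one mechanism must serve for many
distributions. Distribution-independent evolvability has been decided one class
at a time. It fails for parities~\cite{Val09}, for decision lists and threshold
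functions~\cite{Fel08}, and for conjunctions~\cite{Fel11}. It holds for
indicators of single points~\cite{Fel09}. Under restricted families of
distributions, direct mechanisms are known for threshold functions whose
boundary passes through the origin, when the distribution is spherically
symmetric or product normal~\cite{KVV10}.

Angelino and Kanade~\cite{AK14} proposed concentrating on ideal functions with
few relevant variables, and on mechanisms whose representations are small and
shallow. They evolved sparse real-valued linear functions under smooth
distributions of mean zero, in a number of generations independent of the number
of attributes. Their paper opens by asking for which functions of few variables
evolution can succeed. It closes by asking whether low-weight threshold
functions are evolvable under smooth distributions, or at least under
log-concave ones.

\subsection{Switches in Biology}

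The motivating example in~\cite{AK14} is a transcription network, where each
gene responds to a few of the many available transcription factors. The response
is often idealized as a switch, that is, as a logic gate or as a threshold on
the concentrations of the regulators~\cite{Alo06}. The distribution of these
concentrations depends on the habitat, and there is little reason to expect the
mutation mechanism to be adapted to it. Moreover, some switches should be on
only rarely. For such a switch, ``always off'' is already a good hypothesis, and
it can be difficult to find a better one. Most of our lower bounds exploit this
difficulty, and our mechanism for threshold functions is designed to overcome
it.

\subsection{Our Contributions}

Throughout, performance is the probability of agreeing with a Boolean ideal
function, as in Valiant's definition.

First, we prove a dichotomy (Theorem~\ref{thm:dichotomy}). Consider any class
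that is closed under renaming variables and adding irrelevant ones. If its
functions depend on a bounded number of variables, a simple mechanism evolves it
under every distribution. Otherwise it is not evolvable, even under
distributions that are within a factor of $1\pm0.01$ of uniform on a known
subcube. The same criterion decides whether the class can be learned to optimal
error from statistical queries under Massart noise.

The dichotomy has a quantitative counterpart (Theorem~\ref{thm:exponent}).
Suppose that the ideal function is a fixed function $g$ applied to unknown
coordinates of the input, and let $\dt(g)$ be the decision tree depth of $g$.
Then the exponent of $n$ in the cost of distribution-independent evolution lies
between $\Omega(\dt(g)^{1/4})$ and $\dt(g)$. The upper bound is attained by
adding one short rule at a time to a decision list. Thus arbitrarily complex
representations and mutators can improve its exponent only polynomially.

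Second, we show that threshold functions of weight $W$, with an arbitrary
threshold, are evolvable under all log-concave distributions with mean zero,
coordinate variances at most $1$, and covariance at least $\Delta^2I$
(Theorem~\ref{thm:threshold}). The number of generations is
$\poly(W,1/\Delta,1/\epsilon)$, the sample size is logarithmic in $n$, and the
hypotheses are constant-depth circuits of size independent of $n$. The proof
covers a wider class of distributions, and it gives polynomial cost for
threshold functions of unrestricted weight.

Finally, we show that this result is close to the limit of what is possible
(Theorem~\ref{thm:limits}). The cost is $n^{\Omega(\log n)}$ at accuracy
$\epsilon=1/n$ in each of three nearby settings: log-concave distributions whose
mean has norm $O(\epsilon\sqrt{\log(1/\epsilon)})$; smooth distributions of mean
zero; and the OR of two threshold functions under log-concave distributions of
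mean zero. With the zero-mean convention of~\cite{AK14}, the answer to its
closing question is therefore \emph{yes} for log-concave distributions and
\emph{no} for smooth ones.

\subsubsection*{Related Work}

Two obstructions to distribution-independent evolvability were known. One is
large threshold degree. It yields lower bounds through Sherstov's pattern matrix
method~\cite{She11}, as developed for correlational queries by Gollakota,
Karmalkar and Klivans~\cite{GKK20}. The other is Feldman's construction for
conjunctions~\cite{Fel11}, which have threshold degree one. We use both. Our
contribution is to show that every function of large depth contains one of these
obstructions, and that every function of sufficiently many variables contains an
obstruction that is nearly uniform. The depth argument uses Nisan's construction
of certificates~\cite{Nis91} and a bound on minimum block sensitivity from work
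on rational degree~\cite{KKWY26}. The link between evolvability and Massart
noise is due to Chen, Koehler, Moitra and Yau~\cite{CKMY20}, who used it to
prove a lower bound for halfspaces. Lower bounds for one fixed distribution,
such as the recent one for monotone DNF~\cite{FG26}, apply only to classes that
are hard for general statistical queries.

Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20} showed that a smoothed
classification error has no bad stationary points for \emph{homogeneous}
halfspaces under isotropic log-concave distributions. Its gradients are
correlational queries, so their result and~\cite{Fel08} already give
evolvability in that case. We use the same smoothing. The new difficulty is the
threshold, which cannot be absorbed into an extra coordinate. Under Massart
noise it raises the statistical query complexity to
$n^{\Theta(\log(1/\epsilon))}$, even for the Gaussian
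distribution~\cite{DKKTZ22}. Theorem~\ref{thm:limits} adapts that
moment-matching lower bound, and the hidden-direction method of~\cite{DKS17}, to
noiseless labels and log-concave distributions. Recent robust learners for
general halfspaces under log-concave distributions~\cite{DKM26,Zhe26} have
access to the examples themselves. With real-valued hypotheses and quadratic
loss, evolution is strictly more powerful than in the model studied here, and
large-margin halfspaces are evolvable under all
distributions~\cite{Fel09,Fel11}.

\subsubsection*{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:sparse} contains
the classification and Section~\ref{sec:threshold} the results on threshold
functions. Section~\ref{sec:conclusion} lists open problems. All lemmas and
claims are proved in Appendix~\ref{app}.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{Valiant's Evolvability Framework}

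Let $D$ be a distribution on a set $X$, let $f:X\to\bits$ be the ideal function,
and let $\epsilon\le1/8$ be the accuracy parameter. A \emph{representation} is a
string that determines an efficiently computable function $r:X\to[-1,1]$. On
input $x$, the organism outputs a random sign with mean $r(x)$. Its error is
\[
\err(r)=\tfrac12\big(1-\E_D[f\,r]\big).
\]
A \emph{trial} of $r$ draws a fresh $x\sim D$ and records whether the output
equals $f(x)$.

In each generation, an efficient \emph{mutator} maps the current representation
to a multiset of mutants. The errors of the parent and of each mutant are
estimated from $s$ trials each. Given a tolerance $t$, a mutant is
\emph{beneficial} if its estimate is lower than the parent's by at least $t$,
and \emph{neutral} if the two estimates differ by less than $t$. The next
representation is a uniformly random beneficial mutant if there is one, and
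otherwise a uniformly random neutral mutant. If there is neither, evolution
fails. The \emph{cost} of an evolutionary algorithm is the total number of
trials it is allowed.

\begin{definition}[Evolvability \cite{Val09,AK14}]
A class $C$ is evolvable under a family $\mathcal D$ of distributions if one
evolutionary algorithm, with cost and $1/t$ polynomial in $n$ and $1/\epsilon$,
has the following property. For every $f\in C$, every $D\in\mathcal D$ and every
starting representation, it reaches error at most $\epsilon$ with probability at
least $1-\epsilon$. The algorithm is attribute-efficient if the number of
generations does not depend on $n$ and $s$ is polylogarithmic in $n$.
\end{definition}

\begin{remark}
In~\cite{AK14} all mutants are scored on a common sample. Our upper bounds only
need accurate estimates, so they hold under either convention. Our lower bounds
use separate trials, as in~\cite{Val09,Fel08}. They therefore cover every
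mechanism whose correctness rests only on the accuracy of the estimates. They
hold even if the starting representation is fixed and computation is free.
\end{remark}

The lower bounds for evolution all use the following standard argument.

\begin{lemma}\label{lem:hiding}
Let $(f_A,D_A)$ be a random pair. Suppose that for every $\phi:X\to[-1,1]$ there
is a number $\Psi(\phi)$, with $|\Psi(\phi)|\le1-4\epsilon$, such that
\[
\E_A\big|\E_{D_A}[f_A\phi]-\Psi(\phi)\big|\le\beta .
\]
Then an evolutionary algorithm that reaches error at most $\epsilon$ with
probability at least $1/2$ on every pair has cost at least $\epsilon/(2\beta)$.
\end{lemma}

\subsection{Sparse Functions and Threshold Functions}

For $g:\bits^k\to\bits$ and $n\ge k$, let $\Copy_n(g)$ consist of the functions
$x\mapsto g(x_{i_1},\dots,x_{i_k})$ on $\bits^n$, where $i_1,\dots,i_k$ are
distinct. A class $C=(C_n)$ is \emph{closed under renaming} if $g\in C_k$
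implies $\Copy_n(g)\subseteq C_n$ for all $n\ge k$. Conjunctions, decision
lists, read-once formulas and decision trees of size at most $n$ are examples.
Indicators of single points are not.

A \emph{restriction} of $g$ is obtained by fixing some of its variables. A
\emph{minor} of $g$ is a function of $y_1,\dots,y_m$, with $m\le k$, obtained by
replacing each variable of $g$ by a constant or by some $\pm y_j$. We write
$\hat h(T)$ for Fourier coefficients under the uniform distribution.

A \emph{threshold function} on $\reals^n$ has the form $\sign(w\cdot x-\theta)$
with $w\ne0$ and $\theta\in\reals$. We say that it has \emph{weight} at most $W$
if $\|w\|_1\le W\|w\|_2$. This holds when $w$ is an integer vector with
$\|w\|_1\le W$. It also holds with $W=\sqrt k$ when $w$ has $k$ nonzero entries.

For a function $z$, we write $\|z\|=\E[z^2]^{1/2}$, $\sd(z)$ for its standard
deviation, and $z^\pm=\max(\pm z,0)$. The next lemma is used twice to construct
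hard distributions.

\begin{lemma}\label{lem:bounded}
Under the uniform distribution on a cube, or the standard Gaussian distribution
on $\reals$, let $V$ be the space of polynomials of degree at most $d$. Every
$v\in V$ is the orthogonal projection onto $V$ of a function $e$ with
$\sup|e|\le3^d\|v\|$.
\end{lemma}

\subsubsection*{Distribution Classes}

Following~\cite{AK14}, a distribution is \emph{$\Delta$-smooth} if it is the
convolution of some distribution with independent noise of variance $\Delta^2$
in each coordinate. That paper allows two versions: uniform noise with bounded
support, and Gaussian noise with sub-Gaussian tails. In both it requires mean
zero and $\E[x_i^2]\le1$. Our positive result concerns the following class.

\begin{definition}[$(L,\Delta)$-Regular Distribution]\label{def:regular}
Let $L\ge1$. A distribution on $\reals^n$ is $(L,\Delta)$-regular if:
\begin{enumerate}
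\item $\E[x]=0$, $\E[x_i^2]\le1$ for all $i$, and
$\E[xx^{\top}]\succeq\Delta^2I$.
\item Every linear form of variance one, and every pair of uncorrelated such
forms, has a density bounded by $L$.
\item If a linear form of variance one has density $p$ and distribution function
$P$, then $p\ge\min(P,1-P)/L$ almost everywhere.
\end{enumerate}
\end{definition}

Condition 3 says that no hyperplane passes through a gap between two parts of
the distribution. Log-concave distributions satisfy conditions 2 and 3 with an
absolute constant $L$. Indeed, isotropic log-concave densities in one or two
dimensions are bounded by an absolute constant~\cite{LV07}, and a log-concave
law of variance one on the line has $p\ge\min(P,1-P)/\sqrt3$~\cite{Bob99}. Both
conditions survive, with a larger $L$, if the density is multiplied by a
function bounded above and below by positive constants.

The median of a form $y$ of variance one lies in $[-1,1]$. Integrating condition
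3 outwards from the median gives
\begin{equation}\label{eq:tail}
\Pr[\,|y|\ge1+La\,]\le e^{-a}\qquad(a\ge0).
\end{equation}

\section{Evolving Sparse Boolean Functions}
\label{sec:sparse}

The mechanism for the upper bound has one parameter, an integer $q$. Its
representations are decision lists whose rules have the form ``if $T$ then
output $v$,'' where $T$ is a conjunction of at most $q$ literals and
$v\in\bits$. The mutants of a list are the list itself and all lists obtained by
placing one rule at the front. Any old rule with the same test is deleted. There
are at most $2(2n+1)^q+1$ mutants.

For the lower bounds, we look for a distribution under which the ideal function
resembles a constant to every test that reads few variables.

\begin{definition}[Mask]
Let $d\ge1$. A $d$-mask for $h:\bits^m\to\bits$ is a function
$F:\bits^m\to\reals$ with $Fh\ge0$, $\E|F|=1$, and $\hat F(T)=0$ for
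$1\le|T|\le d$. Its balance is $(1-|\E F|)/2$.
\end{definition}

Here $|F|$ is a probability density, and the balance is the probability of the
rarer label under that density. Claim~\ref{cl:lift} says that a mask for any
minor hides the relevant variables. Claims~\ref{cl:depth} and~\ref{cl:ramsey}
say that masks cannot be avoided.

\begin{claim}\label{cl:lift}
Suppose that a minor $h$ of $g:\bits^k\to\bits$ has a $d$-mask $F$, and let
$n\ge2k^2$. There are a distribution $U$ on $\bits^n$ and a random pair
$(f_A,D_A)$, with $f_A\in\Copy_n(g)$, such that for all $\phi:\bits^n\to[-1,1]$,
\[
\E_A\big|\E_{D_A}[f_A\phi]-\E[F]\,\E_U[\phi]\big|\le(2k^2/n)^{d/2}.
\]
Every value of the density $dD_A/dU$ is a value of $|F|$. If $h$ is a
restriction, then $U$ is uniform on a subcube, and if $h=g$ it is uniform on the
whole cube.
\end{claim}

\begin{claim}\label{cl:depth}
If $\dt(g)>64d^4$, then some minor of $g$ has a $d$-mask of balance at least
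$2^{-4d}/3$.
\end{claim}

\begin{claim}\label{cl:ramsey}
For all $d\ge1$ and $0<\eta\le1/2$ there is a $k_0$ with the following property.
Every Boolean function that depends on at least $k_0$ variables has a
nonconstant restriction with a $d$-mask $F$ such that $1-\eta\le|F|\le1+\eta$.
\end{claim}

\begin{theorem}\label{thm:exponent}
Let $g:\bits^k\to\bits$, let $q=\dt(g)$, and let $d=\lfloor q^{1/4}/3\rfloor$.
\begin{enumerate}
\item The mechanism above evolves $\Copy_n(g)$ under all distributions in
$O(2^q/\epsilon)$ generations, with $s=\poly(2^q/\epsilon)\log n$. Its cost is
$n^q\,\poly(2^q/\epsilon)\log n$.
\item If $d\ge1$ and $n\ge2k^2$, then every algorithm that evolves $\Copy_n(g)$
under all distributions to accuracy $\epsilon=2^{-4d}/6$ has cost at least
$\frac\epsilon2\,(n/2k^2)^{d/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, set $t=\epsilon2^{-q-1}$. By Hoeffding's inequality and a union
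bound, the stated sample size makes all estimates accurate to within $t/4$,
except with probability $\epsilon$. Suppose that the current error exceeds
$\epsilon$. A decision tree of depth $q$ for $f$ has at most $2^q$ leaves, so
one leaf accounts for at least $2t$ of this error. Placing the rule for that
leaf at the front corrects all of these mistakes and creates no new ones. Hence
a beneficial mutant exists. Every beneficial mutant lowers the true error by at
least $t/2$, so $O(1/t)$ generations suffice.

For part 2, note that $q\ge81d^4$. Claim~\ref{cl:depth} gives a mask of balance
at least $2\epsilon$, that is, with $|\E F|\le1-4\epsilon$. Apply
Claim~\ref{cl:lift} and Lemma~\ref{lem:hiding} with
$\Psi(\phi)=\E[F]\,\E_U[\phi]$.
\end{proof}

Recall that under \emph{$\eta$-Massart noise} the label of $x$ is flipped with
an unknown probability $\eta(x)\le\eta$.

\begin{theorem}\label{thm:dichotomy}
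Let $C$ be closed under renaming and let $0<\eta\le1/2$. The following are
equivalent.
\begin{enumerate}
\item There is a $k$ such that every function in $C$ depends on at most $k$
variables.
\item $C$ is evolvable under the family of all distributions.
\item For every sequence of subcubes $Q_n\subseteq\bits^n$, $C$ is evolvable
under the distributions on $Q_n$ whose density relative to the uniform one lies
in $[1-\eta,1+\eta]$.
\item For every such sequence, $C$ is learnable to error
$\mathrm{opt}+\epsilon$ under the uniform distribution on $Q_n$ with
$\eta$-Massart noise, using $\poly(n/\epsilon)$ statistical queries of tolerance
$1/\poly(n/\epsilon)$.
\end{enumerate}
If $C$ is also closed under restrictions, it suffices to consider $Q_n=\bits^n$
in 3 and 4.
\end{theorem}

\begin{proof}
Statement 1 implies 2 by the mechanism above with $q=k$, and 2 implies 3.
Statement 1 also implies 4, since one can estimate the error of every function
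of $k$ variables.

Suppose that 1 fails. For each $d$, choose $g_d\in C_{k_d}$ with enough relevant
variables for Claim~\ref{cl:ramsey}. For large $n$, let $d=d(n)\le n$ be the
largest value with $k_d\le\frac12\log_2n$. Then $d(n)\to\infty$. The restriction
given by Claim~\ref{cl:ramsey} is nonconstant, so its mask $F$ has balance
$p\ge2^{-k_d-1}\ge1/(2\sqrt n)$. Claim~\ref{cl:lift} gives a subcube $Q_n$ with
uniform distribution $U$, and pairs $(f_A,D_A)$ for which the expected deviation
is at most $\beta=n^{-\omega(1)}$. Each $D_A$ is allowed in statement 3. Taking
$\epsilon=1/n$ in Lemma~\ref{lem:hiding} shows that 3 fails.

For statement 4, draw $x\sim U$ and a label $y$ with
\[
\E[y\mid x]=\frac{f_A(x)}{1+\eta}\cdot\frac{dD_A}{dU}(x).
\]
This is $f_A$ with $\eta$-Massart noise, and
$\E[y\phi(x)]=\E_{D_A}[f_A\phi]/(1+\eta)$. Write each statistical query as
$\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and answer it with
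$\E_U[\phi_0]+\E[F]\,\E_U[\phi_1]/(1+\eta)$. These answers do not depend on $A$.
By Markov's inequality, each violates the tolerance $\tau$ with probability at
most $\beta/\tau$. A hypothesis $\phi$ with error at most
$\mathrm{opt}+\epsilon$ has $\E_{D_A}[f_A\phi]\ge1-4\epsilon$, whereas
$|\E F|=1-2p$. For $\epsilon=1/n$ its deviation is therefore at least $p$, which
has probability at most $\beta/p$. A learner with polynomial resources thus
succeeds with probability $o(1)$.

If $C$ is closed under restrictions, replace $g_d$ by the restriction from
Claim~\ref{cl:ramsey}. Then $U$ is uniform on the whole cube.
\end{proof}

\section{Evolving Threshold Functions}
\label{sec:threshold}

\subsection{Evolving Threshold Functions under Regular Distributions}

We describe the mechanism in terms of the following operation. A \emph{search
query} of tolerance $\tau$ is a list of functions
$\phi_1,\dots,\phi_M:X\to[-1,1]$. A valid answer is an index $i$ and a number
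$v$ such that
\[
|v-\E[f\phi_i]|\le\tau\qquad\text{and}\qquad|v|\ge\max_j|\E[f\phi_j]|-\tau .
\]
Selection can answer such a query in a number of generations that does not
depend on $M$. The next claim adapts Feldman's simulation~\cite{Fel08} to this
setting.

\begin{claim}\label{cl:simulate}
Suppose that an efficient deterministic algorithm makes at most $N$ search
queries, each with tolerance $\tau$ and at most $M$ functions, and then outputs
some $h:X\to\bits$. Suppose that $\err(h)\le\epsilon/2$ whenever the answers are
valid. Then there is an evolutionary algorithm that, from any starting
representation, reaches error at most $\epsilon$ with probability at least
$1-\epsilon$ in $O(N/\tau)$ generations. It has $O(MN/(\tau\epsilon))$ mutants
per generation and sample size $\poly(N/(\tau\epsilon))\log(2M)$. Each of its
hypotheses is a linear combination of at most $N$ query functions and at most
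one output $h$.
\end{claim}

Let $D$ be $(L,\Delta)$-regular, and let $f$ have weight at most $W$. Let $B$ be
the convex hull of the functions $\pm1,\pm x_1,\dots,\pm x_n$. Every $\ell\in B$
is affine and has $\|\ell\|\le1$. Write $f=\sign(\ell^*)$, where
$\ell^*=w\cdot x-\theta$ is scaled so that $\|w\|_1+|\theta|=1$. Set
\[
b=\frac{\Delta\epsilon^3}{64LW},\qquad\delta=b^{17},\qquad\omega=b^{15}.
\]

A natural approach is to move a hyperplane so as to reduce a smoothed version of
its error. When one label is rare, however, the hyperplane may drift out of the
bulk of the distribution, and the process stalls at a constant hypothesis. We
prevent this by using the mean. Since $\E[\ell]=\ell(0)$, the quantities
\[
c_+(\ell)=\E[\ell\,\one_{f=1}]=\frac{\E[f\ell]+\ell(0)}2,\qquad
c_-(\ell)=\E[-\ell\,\one_{f=-1}]=\frac{\E[f\ell]-\ell(0)}2
\]
can be computed from correlations with $f$. If both are positive, the hyperplane
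$\ell=0$ separates the centroids of the two labels, and so it must cut through
the distribution.

Let $\sigma$ be the function with $\sigma(0)=0$ and $\sigma'(y)=(1-|y|)^+$. We
maximize
\[
\Phi(\ell)=\E\big[f\,\sigma(\ell/\delta)\big]
-\frac4{b^2}\sum_{\pm}\big((b-c_\pm(\ell))^+\big)^2
\]
over $B$. With $A_\pm=4b^{-2}(b-c_\pm(\ell))^+$, the derivative of $\Phi$ in an
affine direction $z$ is
\begin{equation}\label{eq:derivative}
\partial\Phi(\ell)[z]=\E\big[f\,z\,\big(\delta^{-1}\sigma'(\ell/\delta)+A_++A_-\big)\big]
+(A_+-A_-)\,z(0).
\end{equation}
The main step is to show that $\Phi$ has no bad stationary points.

\begin{claim}\label{cl:landscape}
Suppose that each label has probability at least $\epsilon/2$. If $\ell\in B$
and $\err(\sign\,\ell)\ge\epsilon$, then
$\partial\Phi(\ell)[\ell^*-\ell]\ge\omega$.
\end{claim}

\begin{theorem}\label{thm:threshold}
Threshold functions of weight at most $W$ are evolvable under the
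$(L,\Delta)$-regular distributions. For some
$K=\poly(LW/(\Delta\epsilon))$, which does not depend on $n$:
\begin{enumerate}
\item There are at most $K$ generations, each with at most $Kn$ mutants, and the
sample size is at most $K\log(2n)$.
\item Every hypothesis is computed by a constant-depth circuit with at most $K$
wires. Its gates are weighted sums, products of two inputs, and piecewise linear
functions of one input.
\end{enumerate}
In particular, all threshold functions are evolvable at cost
$\poly(n,1/\Delta,1/\epsilon)$ under the log-concave distributions that satisfy
condition 1 of Definition~\ref{def:regular}.
\end{theorem}

\begin{proof}
We give an algorithm that uses search queries of tolerance $\tau=b^{O(1)}$ and
reaches error $\epsilon$. First query the constant function $1$. If the answer
$v$ has $|v|\ge1-3\epsilon/2$, output the constant $\sign(v)$, whose error is at
most $\epsilon$. Otherwise each label has probability at least $\epsilon/2$, and
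we run the Frank--Wolfe method~\cite{FW56} on $\Phi$, starting from $\ell=0$.

An iteration first estimates $\E[f\ell]$, clipping the estimate to $[-1,1]$.
This determines $A_\pm$ approximately. It then estimates~\eqref{eq:derivative}
for $z=1$ and $z=\ell$, and makes one search query over $z=x_1,\dots,x_n$. The
factor multiplying $fz$ in~\eqref{eq:derivative} is at most $2/\delta$. Since
$\|z\|\le1$, clipping $z$ to $[-H,H]$ changes the expectation by at most
$2/(\delta H)$. The query for $\E[f\ell]$ is clipped in the same way. After
rescaling, all the queries take values in $[-1,1]$. For suitable $H=b^{-O(1)}$
and $\tau=b^{O(1)}$, we obtain a vertex $z$ of $B$ that maximizes
$\partial\Phi(\ell)[z-\ell]$ to within $\omega/8$, and an estimate of this value
to within $\omega/8$.

If the estimate is below $\omega/2$, output $\sign(\ell)$. In this case
$\partial\Phi(\ell)[\ell^*-\ell]<\omega$, because $\ell^*\in B$. By
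Claim~\ref{cl:landscape}, the error is below $\epsilon$.

Otherwise, replace $\ell$ by $\ell+\alpha(z-\ell)$, where
$\alpha=\omega\delta^2/20$. The derivative along this segment starts at
$\omega/4$ or more. Since $\|z-\ell\|\le2$, it is Lipschitz with constant at
most $4/\delta^2+64/b^2\le5/\delta^2$. Hence $\Phi$ increases by at least
$\omega^2\delta^2/160$. As $\Phi(0)=-8$ and $\Phi\le1/2$, there are $O(b^{-64})$
iterations. We impose this limit even when the answers are invalid.

Each iteration adds at most one variable to $\ell$. Thus every query function,
and the output, has a constant-depth circuit with $b^{-O(1)}$ wires. Run this
algorithm with $\epsilon/2$ in place of $\epsilon$ and apply
Claim~\ref{cl:simulate} with $M=n$. For the last assertion, take $W=\sqrt n$ and
$L=O(1)$.
\end{proof}

\subsection{Limits on Evolving Threshold Functions}

We now construct a mask on the real line. Let $\gamma$ be the standard Gaussian
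distribution, and let $H_j$ be the orthonormal Hermite polynomials.

\begin{claim}\label{cl:gaussian}
Let $\epsilon$ be sufficiently small and let
$m=\lfloor\frac14\ln(1/\epsilon)\rfloor$. Let $E$ be $\{y>\theta\}$ or
$\{|y|>\theta\}$, with $\theta$ chosen so that $\gamma(E)=4\epsilon$, and let
$f_0=2\cdot\one_E-1$. There is a function $v$ with $|v|\le1/10$, which is even
in the second case, such that:
\begin{enumerate}
\item $(1+v)\gamma$ is a log-concave probability distribution, and it is the
convolution of some distribution with $N(0,1/2)$.
\item $F=f_0\cdot(1+v)$ satisfies $\E_\gamma[FH_j]=0$ for $1\le j\le m$.
\end{enumerate}
\end{claim}

\begin{theorem}\label{thm:limits}
Let $\epsilon$ be sufficiently small and let $2\ln(1/\epsilon)\le k\le n^{1/3}$.
In each of the following settings, evolution to accuracy $\epsilon$ has cost at
least
\[
\frac\epsilon3\,\min\big\{k^{\ln(1/\epsilon)/20},\ n^{\sqrt k/6}\big\}.
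\]
\begin{enumerate}
\item Functions $\sign(\sum_{i\in S}x_i-\theta')$ with $|S|=k$, under
log-concave distributions whose mean has Euclidean norm
$O(\epsilon\sqrt{\ln(1/\epsilon)})$.
\item Functions $\sign(\sum_{i\in S}x_i)$ with $|S|=k$, under mixtures of two
log-concave distributions, where the mixture has mean zero.
\item The OR of two threshold functions of weight at most $k$, under log-concave
distributions of mean zero.
\end{enumerate}
In every case the distributions are sub-Gaussian, satisfy $\E[x_i^2]\le1$, and
are $\frac15$-smooth with Gaussian noise.
\end{theorem}

For $\epsilon=1/n$, the bound is superpolynomial already when $k=O(\log n)$, and
it is $n^{\Omega(\log n)}$ when $k=\lfloor n^{1/3}\rfloor$.

\begin{proof}
Let $S$ be a uniformly random set of $k$ coordinates, and let
$y_S=k^{-1/2}\sum_{i\in S}x_i$. Let $f_S=f_0(y_S)$, and let $D_S$ have density
$1+v(y_S)$ relative to $\gamma^n$. This distribution is log-concave, and it is a
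convolution with $N(0,I/2)$.

Write $F=\E_\gamma[F]+\psi$. The set $E$ has probability between $3.6\epsilon$
and $4.4\epsilon$ under $(1+v)\gamma$, so $|\E_\gamma F|\le1-4\epsilon$. Also
$\|\psi\|\le\|F+1\|\le0.1+4.4\sqrt\epsilon\le1$. With
$\Psi(\phi)=\E_\gamma[F]\,\E_{\gamma^n}[\phi]$, we have
\[
\E_{D_S}[f_S\phi]-\Psi(\phi)=\E_{\gamma^n}[\psi(y_S)\phi].
\]
Under $\gamma^n$, the variables $y_S$ and $y_{S'}$ have correlation
$\rho=|S\cap S'|/k$. Expanding in Hermite polynomials gives
\[
0\le\E[\psi(y_S)\psi(y_{S'})]=\sum_{j>m}\E_\gamma[\psi H_j]^2\rho^j\le\rho^m .
\]
Let $\chi_S$ be the sign of $\E[\psi(y_S)\phi]$, and let $S'$ be an independent
copy of $S$. By Cauchy--Schwarz,
\[
\big(\E_S|\E[\psi(y_S)\phi]|\big)^2\le\big\|\E_S[\chi_S\psi(y_S)]\big\|^2
\le\E_{S,S'}[\rho^m]\le k^{-m/2}+n^{-\sqrt k/3}.
\]
The last step uses $\Pr[|S\cap S'|\ge j]\le(k^2/n)^j$.
Lemma~\ref{lem:hiding} now gives the stated bound for the pairs $(f_S,D_S)$.

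For setting 1, take $E=\{y>\theta\}$. The case $j=1$ of Claim~\ref{cl:gaussian}
shows that the mean of $D_S$ has norm
$2\E_\gamma[\one_E(1+v)y]=O(\epsilon\sqrt{\ln(1/\epsilon)})$. For setting 3,
take $E=\{|y|>\theta\}$. Then $v$ is even, so the mean is zero.

For setting 2, start from setting 1. Let $\mu$ be the vector with all entries
$\theta/\sqrt k$, and replace $x$ by $\zeta(x-\mu)$, where $\zeta$ is an
independent random sign. The new distribution has mean zero, and the function
$\sign(\sum_{i\in S}x_i)$ takes the value $\zeta f_S(x)$ at the new point. The
correlation of $\phi$ with the new pair equals the correlation of
$\phi'(x)=\E_\zeta[\zeta\,\phi(\zeta(x-\mu))]$ with the old pair. Hence
Lemma~\ref{lem:hiding} applies with the same $\beta$.

Finally, $\theta^2\le2\ln(1/\epsilon)\le k$, so in all three settings every
coordinate has second moment at most $9$. Scale the inputs by $1/3$. The
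Gaussian noise then has variance $1/18\ge1/25$.
\end{proof}

\begin{remark}
Low-weight threshold functions also fail to evolve under the smooth
distributions of~\cite{AK14} with uniform noise and bounded support. Let $k=4d$,
and apply Claim~\ref{cl:lift} to the AND of $k$ variables, using the mask
constructed in the proof of Claim~\ref{cl:depth}. Map $x\in\bits^n$ to
$z=\zeta(1,x)/2+\xi$, where $\zeta$ is a random sign, $\xi$ is uniform on
$[-\sqrt3\Delta,\sqrt3\Delta]^{n+1}$, and $\Delta=1/(8k)$. The law of $z$ is
$\Delta$-smooth, has mean zero, and is supported in $[-1,1]^{n+1}$. The function
$\sign(\sum_{i\in S}z_i-(k-1)z_0)$ equals $\zeta$ times the AND of the $x_i$
with $i\in S$. As in setting 2, the lower bound transfers. For each fixed $k$,
the cost at accuracy $2^{-k}/6$ is $\Omega(n^{k/8})$. This excludes any bound
that is polynomial in $n$, $W$, $1/\Delta$ and $1/\epsilon$.
\end{remark}

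\section{Conclusion and Future Work}
\label{sec:conclusion}

With Boolean feedback, knowing the distribution to within one percent does not
make any class closed under renaming evolvable, apart from classes with a
bounded number of relevant variables. For a single threshold gate under a
regular distribution, on the other hand, it is enough to know the mean.

Several questions remain. Theorem~\ref{thm:exponent} determines the exponent
only up to a polynomial, and we do not know a measure of $g$ that determines it
up to a constant factor. For nearly uniform distributions our proof uses
Ramsey's theorem, and the resulting exponent grows very slowly. All of our
superpolynomial lower bounds let $\epsilon$ tend to zero, so they do not
classify evolvability at a fixed accuracy.

The hypotheses in Theorem~\ref{thm:threshold} are small and shallow, but the
representations also store the state of an algorithm, and the polynomial $K$ has
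large degree. It would be interesting to know whether a mechanism without such
memory can make use of the zero mean.

\begin{thebibliography}{99}\small
\bibitem{Alo06} U.~Alon. \emph{An Introduction to Systems Biology}. Chapman \& Hall/CRC, 2006.
\bibitem{AK14} E.~Angelino and V.~Kanade. Attribute-efficient evolvability of linear functions. In \emph{ITCS}, 2014. arXiv:1309.4132.
\bibitem{Bob99} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27(4), 1999.
\bibitem{CKMY20} S.~Chen, F.~Koehler, A.~Moitra and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In \emph{NeurIPS}, 2020.
\bibitem{DKKTZ22} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos and N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. In \emph{STOC}, 2022.
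\bibitem{DKM26} I.~Diakonikolas, D.~M. Kane and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{DKS17} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. In \emph{COLT}, 2020.
\bibitem{Fel08} V.~Feldman. Evolvability from learning algorithms. In \emph{STOC}, 2008.
\bibitem{Fel09} V.~Feldman. Robustness of evolvability. In \emph{COLT}, 2009.
\bibitem{Fel11} V.~Feldman. Distribution-independent evolvability of linear threshold functions. In \emph{COLT}, 2011.
\bibitem{FG26} M.-H. Foroughmand-Araabi and S.~Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.
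\bibitem{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.
\bibitem{GKK20} A.~Gollakota, S.~Karmalkar and A.~Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.
\bibitem{KVV10} V.~Kanade, L.~G. Valiant and J.~Wortman Vaughan. Evolution with drifting targets. In \emph{COLT}, 2010.
\bibitem{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{KKWY26} R.~Kothari, M.~Kovacs-Deak, D.~Wang and R.~Z. Yang. Rational degree is polynomially related to degree. arXiv preprint, 2026.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.
\bibitem{Nis91} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM Journal on Computing}, 20(6), 1991.
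\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{She11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6), 2011.
\bibitem{Sim83} H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In \emph{FCT}, 1983.
\bibitem{Val09} L.~G. Valiant. Evolvability. \emph{Journal of the ACM}, 56(1), 2009.
\bibitem{Zhe26} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\end{thebibliography}

\appendix
\section{Omitted Proofs}
\label{app}

\subsection{Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
Let $T$ be the cost. Consider a reference run of at most $T$ trials, in which
each trial of a hypothesis $\phi$ is declared correct with probability
$(1+\Psi(\phi))/2$. This run is independent of $A$. In the true run, the
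corresponding probability is $(1+\E_{D_A}[f_A\phi])/2$. Couple the two runs
trial by trial. They differ with probability at most $T\beta/2$.

The reference run visits at most $T$ representations. If one of them has true
error at most $\epsilon$, its correlation with $f_A$ exceeds its value under
$\Psi$ by at least $2\epsilon$. For each representation, this has probability at
most $\beta/(2\epsilon)$. Hence
$1/2\le T\beta/2+T\beta/(2\epsilon)\le T\beta/\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Hypercontractivity gives $\E[p^4]\le9^d\,\E[p^2]^2$ for all
$p\in V$~\cite{OD14}. By H\"older's inequality, $\|p\|\le3^d\,\E|p|$. The
functional $p\mapsto\E[vp]$ on $V$ therefore has norm at most $3^d\|v\|$ with
respect to the $L^1$ norm. By the Hahn--Banach theorem it extends to $L^1$ with
the same norm. Let $e$ be the bounded function that represents the extension.
\end{proof}

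\subsection{Proofs from Section~\ref{sec:sparse}}

\begin{proof}[Proof of Claim~\ref{cl:lift}]
The construction is a pattern matrix~\cite{She11}. Let $h$ have $m$ variables
and let $N=\lfloor n/k\rfloor$. Then $m/N\le2k^2/n\le1$. Label $kN$ of the input
coordinates as $x_{i,a}$, with $i\le k$ and $a\le N$. The remaining coordinates
are independent uniform bits under all our distributions, and we average $\phi$
over them.

Take bits $y_{j,a}$ for $j\le m$ and $a\le N$. If the minor replaces variable
$i$ of $g$ by a constant, set every $x_{i,a}$ to that constant. If it replaces
it by $\pm y_j$, set $x_{i,a}=\pm y_{j,a}$. Let $U$ be the law of $x$ when $y$
is uniform. This has the stated form when $h$ is a restriction or $h=g$.

Choose $A=(a_1,\dots,a_m)$ uniformly from $\{1,\dots,N\}^m$, and write
$y_A=(y_{1,a_1},\dots,y_{m,a_m})$. Let $f_A$ be the copy of $g$ whose $i$th
input is $x_{i,a_j}$ if variable $i$ is replaced by $\pm y_j$, and $x_{i,1}$ if
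it is replaced by a constant. Then $f_A(x)=h(y_A)$. Let $D_A$ be the law of $x$
when $y$ has density $|F(y_A)|$. (We may assume that every $y_j$ occurs in the
minor, since $F$ can be averaged over any that do not.) Regarding $\phi$ as a
function of $y$,
\[
\E_{D_A}[f_A\phi]=\E[F(y_A)\phi]
=\E[F]\,\E_U[\phi]+\sum_{|T|>d}\hat F(T)\,\hat\phi(T_A),
\]
where $T_A=\{(j,a_j):j\in T\}$.

We have $|\hat F(T)|\le\E|F|=1$. The set $T_A$ is uniform over $N^{|T|}$
possibilities. Let $w_T$ be the sum of $\hat\phi^2$ over these possibilities.
Different sets $T$ give disjoint possibilities, so $\sum_Tw_T\le1$ by Parseval's
identity. By Cauchy--Schwarz, the expected deviation is at most
\[
\sum_{|T|>d}\big(w_TN^{-|T|}\big)^{1/2}
\le\Big(\sum_{j>d}\frac{(m/N)^j}{j!}\Big)^{1/2}\le(2k^2/n)^{d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:depth}]
Let $m=4d$. Call a Boolean function a \emph{spike} if it takes one of its two
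values at exactly one point. We first describe two cases in which a mask exists.

Suppose that no polynomial $p$ of degree at most $d$ has $gp>0$ on the whole
cube. By Gordan's theorem of the alternative, there is a probability density
$\nu$ such that $g\nu$ is orthogonal to all such polynomials. Then $g\nu$ is a
$d$-mask for $g$ of balance $1/2$.

Suppose instead that some minor $h$ is a spike on $m$ variables. We use the mask
of~\cite{Fel11}. The nonconstant Fourier coefficients of $h$ have magnitude
$2^{1-m}$. Let $v$ be the part of $h$ in degrees $1$ through $d$. Then
$|v|\le2^{1-m}\sum_{j=1}^d\binom mj\le1/2$. This is checked directly for
$d\le2$, and follows from Hoeffding's inequality for $d\ge3$. Thus $h-v$ has the
sign of $h$ and magnitude in $[1/2,3/2]$. Dividing by $\E|h-v|$ gives a $d$-mask
of balance at least $2^{-m}/3$.

Assume that neither case holds. We show that $\dt(g)\le64d^4$. A spike on more
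than $m$ variables restricts to a spike on $m$ variables, so no minor is a spike
on $m$ or more variables.

\emph{Step 1: every restriction $g'$ of $g$ can be made constant by fixing at
most $2d^2m$ variables.} Take $p$ of degree at most $d$ with $g'p>0$, and a
point $x$ that maximizes $|p|$. Write $x^S$ for $x$ with the coordinates in $S$
flipped, and call $S$ \emph{sensitive} if $g'(x^S)\ne g'(x)$. Let
$S_1,\dots,S_u$ be a maximal family of disjoint, inclusion-minimal sensitive
sets.

On the subcube between $x$ and $x^{S_j}$, minimality makes $g'$ a spike. Hence
$|S_j|<m$. Next, flip each $S_j$ independently with probability $\lambda$, and
let $P(\lambda)$ be the expected value of $p/p(x)$ at the resulting point. Then
$P$ has degree at most $d$, $|P|\le1$ on $[0,1]$, and
\[
P'(0)=\sum_{j=1}^u\Big(\frac{p(x^{S_j})}{p(x)}-1\Big)\le-u .
\]
Markov's inequality for polynomials gives $|P'(0)|\le2d^2$, so $u\le2d^2$.
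Finally, fix the variables in $\bigcup_jS_j$ to their values in $x$. This makes
$g'$ constant, since otherwise there would be a minimal sensitive set disjoint
from all the $S_j$.

\emph{Step 2: a shallow decision tree.} While the current restriction is
nonconstant, query the variables supplied by Step 1. Suppose that along some path
the restriction is still nonconstant after $2m$ rounds. Let $V_1,\dots,V_{2m}$
be the disjoint sets queried, and let $\alpha_j$ be the assignment to $V_j$
along the path. By Step 1, there are an assignment $\beta_j$ to $V_j$ and a sign
$v_j$ such that $g=v_j$ on all inputs that agree with
$\alpha_1,\dots,\alpha_{j-1},\beta_j$.

Choose a set $J$ of $m$ rounds with a common value $v_j=v$. Since the final
restriction is nonconstant, we can fix the unqueried variables so that, together
with all the $\alpha_j$, they give the value $-v$. For $j\notin J$, fix $V_j$ to
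$\alpha_j$. For $j\in J$, set $V_j$ to $\alpha_j$ if $y_j=1$ and to $\beta_j$ if
$y_j=-1$. Every variable of $g$ is now a constant or some $\pm y_j$, so this
defines a minor. Its value is $-v$ when all $y_j=1$. Otherwise the first $j$
with $y_j=-1$ forces the value $v$. The minor is a spike on $m$ variables, which
is a contradiction.

Therefore $\dt(g)\le2m\cdot2d^2m=64d^4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:ramsey}]
Let $\xi=(3^{-d-1}\eta)^2$. It suffices to find a nonconstant restriction $h$
with
\begin{equation}\label{eq:lowweight}
\sum_{1\le|T|\le d}\hat h(T)^2\le\xi .
\end{equation}
Indeed, Lemma~\ref{lem:bounded} then gives a function $e$ with $|e|\le\eta/3$
that has the same Fourier coefficients as $h$ in degrees $1$ through $d$. The
function $F=(h-e)/\E|h-e|$ is the required mask.

Choose $m\ge2d$ with $2^{2-m}\le\xi$. Let $R=\lceil4^d/\xi\rceil+1$ and
$M=2^Rm$. By Simon's theorem~\cite{Sim83}, a function $g$ with at least $k_0$
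relevant variables has a point $x$ at which $\Omega(\log k_0)$ single
coordinates are sensitive. Color each set $S$ of these coordinates by $g(x^S)$,
and apply Ramsey's theorem to the sets of each size up to $M$. If $k_0$ is large
enough, we obtain $M$ coordinates on whose subsets $g(x^S)=s_{|S|}$ depends only
on $|S|$. Note that $s_0\ne s_1$. Fix all other coordinates as in $x$.

Suppose that $m+1$ consecutive terms of $s_0,\dots,s_M$ are equal. The sequence
is not constant, so it contains $m$ equal consecutive terms next to a different
one. The corresponding restriction is a spike on $m$ variables. Its variance is
at most $2^{2-m}$, so it satisfies~\eqref{eq:lowweight}.

Otherwise, every further restriction with at least $m$ free variables is
nonconstant. Suppose that such a restriction $h$ has $2u\ge2m$ free variables
and violates~\eqref{eq:lowweight}. Fix a random set $I$ of $u$ of its variables
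to random values, and call the result $h'$. Since $u\ge2d$,
\[
\E\big[\hat h'(\emptyset)^2\big]=\sum_T\hat h(T)^2\Pr[T\subseteq I]
\ge\hat h(\emptyset)^2+4^{-d}\xi .
\]
Thus some way of halving the number of free variables raises the squared mean by
at least $4^{-d}\xi$. The squared mean is at most $1$, so this cannot happen $R$
times in a row. Starting from $M$ free variables, we therefore reach a
restriction with at least $m$ free variables that
satisfies~\eqref{eq:lowweight}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:threshold}}

\begin{proof}[Proof of Claim~\ref{cl:simulate}]
We may assume that $\tau\le1$ and that $2/\tau$ is an integer. Set
$t=\tau/(4N)$. The stated sample size makes every estimate accurate to within
$t\tau\epsilon/8$, except with probability $\epsilon/4$. Assume that this holds.
A representation stores the answers obtained so far and its position in the
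following cycle. This information determines its hypothesis $r$. The cycle
begins with $r=0$.

\emph{Queries.} To answer a search query, try the levels
$\vartheta=1,1-\tau/2,\dots,\tau/2$, one per generation. The mutants are the
$2M$ functions $r\pm(2t/\vartheta)\phi_i$, each of which records the answer
$(i,\pm\vartheta)$. In addition, there are $\lceil16MN/(\tau\epsilon)\rceil$
copies of $r$ that move to the next level. At the last level, the copies record
the answer $(1,0)$. Each query changes $r$ by at most $1/N$, so $|r|\le1$
throughout.

The mutant $r\pm(2t/\vartheta)\phi_i$ lowers the error by
$\pm t\,\E[f\phi_i]/\vartheta$. If it is beneficial, then
$\pm\E[f\phi_i]\ge\vartheta-\tau/4$. If it is not, then
$\pm\E[f\phi_i]\le\vartheta+\tau/4$. The copies are always neutral. When no
mutant is beneficial, a copy is selected except with probability
$\tau\epsilon/(8N)$. A cycle has at most $2N/\tau$ such generations. Hence,
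except with probability $\epsilon/4$, each query stops at the first level that
has a beneficial mutant, if there is one. All the recorded answers are then
valid.

\emph{Output.} When the algorithm outputs $h$, move from $r$ to $h$ along a
straight line in $2/t$ equal steps, offering one mutant per generation. Each
step changes the error by at most $t/2$, so it is neutral.

\emph{Test and restart.} At $h$, offer one copy of $h$ and
$\lceil4/\epsilon\rceil$ copies of $(1-\lambda)h$, where
$\lambda=2t/(1-3\epsilon/2)$. The latter raise the error by
$t\,\E[fh]/(1-3\epsilon/2)$. If $\err(h)\le\epsilon/2$, this is at least
$t(1+\epsilon/2)$, so they are rejected and $h$ survives. If $\err(h)>\epsilon$,
it is at most $t(1-\epsilon/2)$, so they are neutral or beneficial, and one is
selected except with probability $\epsilon/4$. In that case, move to $0$ by
neutral steps as above, erase the answers, and begin the cycle again.

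From any starting representation, the test is reached in $O(N/\tau)$
generations. Either the error is then at most $\epsilon$, or a fresh cycle
begins and produces a hypothesis of error at most $\epsilon/2$. The total
probability of failure is less than $\epsilon$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:landscape}]
We use the inequalities $b\le\epsilon/(8L)$ and $b\le2^{-15}$ throughout.

\emph{Step 1: $c_\pm(\ell^*)\ge b$.} We have
$\sd(\ell^*)\ge\Delta\|w\|_2\ge\Delta\|w\|_1/W$. Each label has probability at
least $\epsilon/2$, so Chebyshev's inequality gives
$|\theta|\le\sd(\ell^*)\sqrt{2/\epsilon}$. Since $\|w\|_1+|\theta|=1$, it
follows that $\sd(\ell^*)\ge\Delta\epsilon/(2W)$. By the density bound,
$|\ell^*|\le\epsilon\,\sd(\ell^*)/(8L)$ has probability at most $\epsilon/4$.
Therefore
\[
c_\pm(\ell^*)=\E[(\ell^*)^\pm]\ge\frac\epsilon4\cdot\frac{\epsilon\,\sd(\ell^*)}{8L}\ge b .
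\]

\emph{Step 2: the penalty.} Since $f\ell^*=|\ell^*|$, the first term of $\Phi$
contributes
\begin{equation}\label{eq:first}
\delta^{-1}\E\big[\sigma'(\ell/\delta)(|\ell^*|-f\ell)\big]
\ge\frac1{2\delta}\E\big[|\ell^*|\,\one_{|\ell|\le\delta/2}\big]-\Pr[|\ell|\le\delta]
\end{equation}
to $\partial\Phi(\ell)[\ell^*-\ell]$. In particular, it contributes at least
$-1$. By Step 1, the penalty contributes
\[
\frac8{b^2}\sum_\pm(b-c_\pm(\ell))^+\big(c_\pm(\ell^*)-c_\pm(\ell)\big)
\ge\frac8{b^2}\sum_\pm\big((b-c_\pm(\ell))^+\big)^2\ge0 .
\]
If $c_+(\ell)\le b/2$ or $c_-(\ell)\le b/2$, this is at least $2$ and the claim
follows. Assume from now on that $c_\pm(\ell)>b/2$. It remains to show
that~\eqref{eq:first} is at least $\omega$.

\emph{Step 3: the slab $|\ell|\le\delta/2$ has mass at least $\delta b^3$.} We
have $\E[\ell^\pm]\ge c_\pm(\ell)>b/2$. Hence $b/2\le\sd(\ell)\le1$, and by
Cauchy--Schwarz each sign of $\ell$ has probability at least $b^2/4$. The
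density of $\ell$ is at most $2L/b$. So at every point of
$[-\delta/2,\delta/2]$, both tails of $\ell$ have probability at least $b^2/8$.
By condition 3 of Definition~\ref{def:regular}, the density of $\ell$ on this
interval is at least $b^2/(8L)\ge b^3$.

\emph{Step 4: $\ell^*$ is far from the multiples of $\ell$.} Write
$\ell^*=a\ell+a_0+z$, where $a_0$ is a constant and $z$ is a linear form
uncorrelated with $\ell$. Then $|a|\le\sd(\ell^*)/\sd(\ell)\le2/b$. Let
$\kappa=\|\ell^*-a\ell\|$, so that $\kappa^2=a_0^2+\|z\|^2$.

If $a\le0$, then $\kappa\ge\E[f(\ell^*-a\ell)]\ge\E|\ell^*|\ge2b$, because
$\E[f\ell]=c_+(\ell)+c_-(\ell)>0$. If $a>0$, then $\sign(\ell)$ can be wrong
only where $|\ell^*|\le|\ell^*-a\ell|$. Since $\sd(\ell^*)\ge b$,
\[
\epsilon\le\Pr[|\ell^*|\le b^3]+\kappa^2/b^6\le2Lb^2+\kappa^2/b^6
\le\epsilon/2+\kappa^2/b^6 .
\]
In both cases $\kappa\ge b^4$.

\emph{Step 5: $|\ell^*|>b^{11}$ on much of the slab.} Let $Z$ be the event that
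$|\ell|\le\delta/2$ and $|\ell^*|\le b^{11}$. We show that
$\Pr[Z]\le\delta b^3/2$.

If $\|z\|\ge b^6$, apply the two-dimensional density bound to the standardized
versions of $\ell$ and $z$. This gives
\[
\Pr[Z]\le L\cdot\frac{\delta}{\sd(\ell)}\cdot\frac{2b^{11}}{\|z\|}
\le4L\delta b^4\le\delta b^3/2 .
\]
If $\|z\|<b^6$, then $|a_0|\ge0.9b^4$. On $Z$ we then have
\[
|z|\ge0.9b^4-\delta/b-b^{11}\ge b^4/2>(1+L/b)\|z\| .
\]
By~\eqref{eq:tail}, $\Pr[Z]\le e^{-1/b}\le b^{20}/2=\delta b^3/2$.

Steps 3 and 5 give
$\E[|\ell^*|\,\one_{|\ell|\le\delta/2}]\ge\delta b^{14}/2$. Also
$\Pr[|\ell|\le\delta]\le4L\delta/b\le b^{15}$. Hence~\eqref{eq:first} is at
least $b^{14}/4-b^{15}\ge\omega$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:gaussian}]
For $1\le j\le m$, Lemma~\ref{lem:bounded} gives a function $e_j$ with
$|e_j|\le5^m$ whose projection onto the polynomials of degree at most $m$ is
$2^{j/2}H_j$. For $\lambda\in[-5\sqrt\epsilon,5\sqrt\epsilon]^m$, let
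$u=\sum_j\lambda_je_j$. Then $\E_\gamma[u]=0$, and
$|u|\le5\sqrt\epsilon\,m5^m\le1/10$ for small $\epsilon$. With $G\sim\gamma$,
define
\[
v(y)=\E\big[u\big((y+G)/\sqrt2\big)\big].
\]
If $Y\sim(1+u)\gamma$ is independent of $G$, then $(Y+G)/\sqrt2$ has law
$(1+v)\gamma$. This law is therefore a convolution with $N(0,1/2)$.

We have $|v|\le1/10$. Differentiating the Gaussian kernel gives
$v''(y)=\E[u((y+G)/\sqrt2)(G^2-1)]$, so $|v''|\le\sqrt2/10$. The second
derivative of the logarithm of the Lebesgue density of $(1+v)\gamma$ is at most
$-1+|v''|/(1+v)<0$. Thus part 1 holds for every $\lambda$.

The map from $u$ to $v$ multiplies the $j$th Hermite coefficient by $2^{-j/2}$.
Hence $\E_\gamma[vH_j]=\lambda_j$ for $1\le j\le m$, and part 2 is equivalent to
\[
\lambda_j=2\,\E_\gamma[\one_E\,(1+v)H_j]\qquad(1\le j\le m).
\]
The right-hand side is continuous in $\lambda$. By Cauchy--Schwarz, its
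magnitude is at most $2.2\sqrt{4\epsilon}\le5\sqrt\epsilon$. Brouwer's fixed
point theorem gives a solution.

If $E$ is symmetric, replace $u$ by its even part, which replaces $v$ by its
even part. Part 1 still holds. The quantities $\E_\gamma[FH_j]$ are unchanged
for even $j$, and they vanish by symmetry for odd $j$.
\end{proof}

\end{document}
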